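# Supported Efficient Points in Stochastic Programs with Excess Probabilities: A Cube-Root Law and Its Failure at Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the efficient points obtained by varying the weight $\rho$ of the excess probability in the mean-risk model of Schultz and Tiedemann. The setting is complete mixed-integer recourse with rational recourse matrices, random right-hand side, and a compact first-stage set in $\mathbb R^m$. For $J$ scenarios with arbitrary probabilities, the worst-case order is $J^m$. For $J$ independently sampled scenarios, one-dimensional results suggest the order $J^{1/3}$. We show that this can fail by a factor $\sqrt J$. In one fixed model with $m=2$, and with a distribution depending on $J$ and on $\rho_o\in[1/J,1/4]$, the weights between $\rho_o$ and $2\rho_o$ already yield $\Omega(J^{1/3}\rho_o^{-1/2})$ points in expectation. Conversely, for every fixed model and every distribution, the weights above $\rho_o\le1$ yield $O(J^{1/3+\varepsilon}\rho_o^{-m-2})$ points with high probability. Hence the exponent $1/3$ is valid for all models, uniformly in the distribution, exactly when $1/\rho_o$ is subpolynomial in $J$.

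**Key Words.** Stochastic integer programming, mean-risk models, efficient frontier, sampling, anti-concentration.

**AMS subject classifications.** 90C15, 90C11, 90C29, 60E15.

## 1 Introduction

Schultz and Tiedemann [14] add to the expected costs of a two-stage stochastic integer program a multiple of the probability that costs exceed a threshold. By varying the weight they trace the supported part of the efficient frontier. They show that this search is finite and that it can miss efficient points. In their experiments, with 10 to 100 scenarios, it returns three or four points. We ask how many points it can return. This number governs both the effort of the search and the resolution that any method based on weighted sums can achieve.

The closest earlier result we know is one-dimensional. With a scalar decision and linear costs, supported points correspond to vertices of the concave majorant of an empirical distribution function. For a smooth, strictly decreasing density, Groeneboom [10] proved that their number is of order $J^{1/3}$; see [12] for cube-root asymptotics in general. Bounds on numbers of efficient points from smoothed analysis, such as [3], rest on independent, continuously distributed objective coefficients. In a recourse model, both criteria are computed from the same sample, and the distribution need not have any regularity.

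This dependence changes the answer. Recourse costs can cancel the sampling noise in the excess probability exactly. With a distribution adapted to $J$, this produces $\Omega(J^{5/6})$ supported points in expectation from the weights in $[1/J,2/J]$. We also prove that a polynomial gain over $J^{1/3}$ requires polynomially small weights. For a fixed model with compact first-stage set and a fixed positive lower bound on the weights, the count is $O(J^{1/3+\varepsilon})$ with high probability, whatever the dimension and the distribution.

The upper bound rests on a statement in the spirit of the isolation lemma [13]. Take polynomially many affine functions with bounded coefficients and evaluate them at a random sign vector. Then the gradients of the nearly minimal ones lie close to an affine subspace of bounded dimension. Near ties between Gaussian maxima, and among several Gaussian coordinates, are studied in [4] and [15]. Here we need an estimate for discrete noise whose exponent grows with the dimension spanned by the tied gradients.

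Section 2 introduces the model and the structural facts we use. Section 3 contains the examples. Section 4 treats near ties and derives the upper bound.

## 2 The Mean-Risk Model and Its Supported Efficient Points

As in [14], let

$$\Phi(t):=\min\{q^Ty+q'^Ty' : Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\}.$$

We always assume that $W,W'$ are rational, that $W(\mathbb Z_+^{\bar m})+W'(\mathbb R_+^{m'})=\mathbb R^s$, that $\{u: W^Tu\le q,\ W'^Tu\le q'\}\neq\emptyset$, and that $X\subset\mathbb R^m$ is nonempty and compact. A *model* consists of such data together with $c$, $T$ and a threshold $\varphi_o$. The distribution is not part of the model. Put

$$f(x,h):=c^Tx+\Phi(h-Tx),\qquad a(x,h):=\mathbf 1\{f(x,h)>\varphi_o\}.$$

For scenarios $h_j$ with probabilities $\pi_j$, $j=1,\dots,J$, let $Q_{\mathbb E}(x):=\sum_j\pi_jf(x,h_j)$ and $Q_{\mathbb P}(x):=\sum_j\pi_ja(x,h_j)$. The mean-risk problem is

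$$v(\rho):=\min\{Q_{\mathbb E}(x)+\rho Q_{\mathbb P}(x):x\in X\},\qquad\rho>0.\tag{1}$$

The function $\Phi$ is real-valued and lower semicontinuous, and $|\Phi(t)-\Phi(t')|\le C(1+\|t-t'\|)$ for a constant $C$ ([5], [14, Proposition 3.1]). In particular, the minimum in (1) is attained.

For $\rho_o>0$, let $S(\rho_o)$ be the number of distinct points $(Q_{\mathbb E}(x),Q_{\mathbb P}(x))$ such that $x$ solves (1) for some $\rho\ge\rho_o$. These supported efficient points have distinct values of $Q_{\mathbb P}$. In the *sampled problem*, the $h_j$ are drawn independently from a Borel probability measure $\mu$ and $\pi_j=1/J$. Then $S(\rho_o)\le J+1$.

The function $v$ is concave with finitely many affine pieces, and each piece belongs to a different supported point. So we can bound $S$ from below by counting breakpoints of $v$. If $v$ is affine on $[\rho,\rho']$, then every minimizer at the midpoint is a minimizer at both ends. This is how we will detect breakpoints.

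**Lemma 2.1** *For every model there are constants $B,L,N_o\ge1$ and linear forms $\ell_1,\dots,\ell_{K_o}$ on $\mathbb R^m$ such that, for each $h\in\mathbb R^s$,*

*(i) $|f(x,h)-f(x',h)|\le B$ for all $x,x'\in X$;*

*(ii) there are at most $N_o$ pairs $(\kappa,t)$, called the cuts of $h$, with the following property. If $x,x'\in X$ satisfy $\operatorname{sign}(\ell_\kappa(x)-t)=\operatorname{sign}(\ell_\kappa(x')-t)$ for all cuts, then $a(x,h)=a(x',h)$ and $|f(x,h)-f(x',h)|\le L\|x-x'\|$.*

**Proof:** Part (i) follows from the estimate for $\Phi$. For (ii) we use the proximity argument of [8]. Let $z,z'$ be optimal second-stage solutions for the right-hand sides $t,t'$. The pair $(z'-z,t'-t)$ lies in the intersection of the rational subspace $\{(p,\tau):(W,W')p=\tau\}$ with an orthant. Fix finitely many integer generators for each of these cones, and write the pair as $\sum_i\lambda_i(p_i,\tau_i)$ with $\lambda_i\ge0$. There is no cancellation in this sum, so $\lambda_i\le\|t'-t\|$ whenever $\tau_i\ne0$.

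Let $p:=\sum_{\tau_i=0}\lfloor\lambda_i\rfloor p_i$. The vectors $z+p$ and $z'-p$ lie componentwise between $z$ and $z'$, so they are feasible for $t$ and $t'$, respectively. By optimality of $z$, the vector $p$ has nonnegative cost. Thus $z'-p$ is optimal for $t'$, and its distance from $z$ is $O(1+\|t'-t\|)$.

Consequently, for fixed $h$, a set $Y(h)$ of uniformly bounded cardinality contains an optimal integer part for every $x\in X$. On the polyhedral cone $\mathcal K:=W'(\mathbb R_+^{m'})$, the value of the continuous part is a maximum of finitely many linear functions $d_k^Tt$. Therefore $f(x,h)$ is the minimum, over those $y\in Y(h)$ with $h-Tx-Wy\in\mathcal K$, of $\max_kg_{yk}(x)$, where

$$g_{yk}(x):=c^Tx+q^Ty+d_k^T(h-Tx-Wy).$$

Consider the affine functions of $x$ that describe the conditions $h-Tx-Wy\in\mathcal K$, the differences of any two $g_{yk}$, and the functions $g_{yk}-\varphi_o$. Their number is uniformly bounded, and their linear parts come from a finite list independent of $h$. Their signs determine which $g_{yk}$ equals $f$, and whether it exceeds $\varphi_o$. The nonconstant ones provide the cuts. □

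An arrangement of $n$ hyperplanes in $\mathbb R^m$ has $O(n^m)$ faces [9]. Hence the cuts of $J$ scenarios divide $X$ into $O(J^m)$ sign classes, and

$$S(\rho_o)=O(J^m)\tag{2}$$

for every model, uniformly in the scenarios, their probabilities, and $\rho_o$.

## 3 Examples with Many Supported Points

The next lemma lets us specify a scenario by its cost function.

**Lemma 3.1** *Let $\mathcal L$ be a finite set of linear forms on $\mathbb R^m$. There is a model with $X=[0,1]^m$ and $\varphi_o=0$ in which every function*

$$x\mapsto h_0+\sum_{i=1}^4\beta_i(x)_+\,\mathbf 1\{\alpha_i(x)>0\}\tag{3}$$

*equals $f(\cdot,h)$ on $X$ for some $h$. Here $h_0\in\mathbb R$, and $\alpha_i,\beta_i$ are any affine functions that have linear parts in $\mathcal L$ and are at most $2$ on $X$.*

**Proof:** For $\alpha,\beta\le2$ we have

$$\min\{w: 2z\ge\alpha,\ w-2z\ge\beta-2,\ z\in\mathbb Z_+,\ w\ge0\}=\beta_+\mathbf 1\{\alpha>0\}.$$

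Take four such blocks, with slack variables, for each pair of forms in $\mathcal L$. The forms go into $T$ and the constant terms into $h$. An unused block is switched off by making $\alpha,\beta\le0$ on $X$. Add a row $w^+-w^-=h_0$ with costs $w^+-w^-$, and put $c=0$. All right-hand sides are feasible, and the unit vector of the last row is dual feasible. □

We first show that the order in (2) cannot be improved.

**Proposition 3.2** *For every $m$ there is a model with $X=[0,1]^m$ such that, for all $n\ge2$ and $\rho_o>0$, some distribution with at most $m(m+2)n$ scenarios has $S(\rho_o)\ge n^m-1$.*

**Proof:** The form $\nu(x):=\sum_{k=1}^mn^kx_k$ maps the grid $\mathcal G:=\{0,\frac1n,\dots,\frac{n-1}n\}^m$ bijectively onto $\{0,\dots,n^m-1\}$. Let $\ell$ run through the forms $(x_k+x_l)/2$, $k\le l$. Their squares span the quadratic forms, so $\nu^2=\sum_\ell\gamma_\ell\ell^2$ for some numbers $\gamma_\ell$. For small $\theta>0$, take the following scenarios, with probabilities proportional to the stated masses:

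- for each $\ell$ and $t\in\ell(\mathcal G)$, the costs $-1+(\frac12-\theta\gamma_\ell t^2)\mathbf 1\{\ell(x)\ne t\}$, with mass $1$;
- for each $k$ and $t\in\{0,\dots,\frac{n-1}n\}$, the costs $\mathbf 1\{x_k\ne t\}$, with mass $\theta(1+n^kt)/(1+\rho_o)$.

These functions have the form (3), and those of the first kind never exceed $0$. Choose $\rho$ with $1+\rho=2i(1+\rho_o)$, where $1\le i<n^m$. Up to normalization and an additive constant, the objective is

$$-\sum_{\ell,t}(\tfrac12-\theta\gamma_\ell t^2)\mathbf 1\{\ell(x)=t\}-2i\theta\sum_{k,t}(1+n^kt)\mathbf 1\{x_k=t\}.$$

For $\theta=0$ it is constant on $\mathcal G$ and larger by at least $\frac12$ elsewhere. So for small $\theta$ all minimizers lie in $\mathcal G$. There the objective equals $\theta(\nu^2-2i\nu)$ plus a constant, and the unique minimizer has $\nu(x)=i$. On $\mathcal G$ the function $Q_{\mathbb P}$ is strictly decreasing in $\nu$, so the resulting points are distinct. □

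This construction depends on finely tuned probabilities, which sampling destroys. The next one survives sampling. The variable $x_1$ tracks the weight $\rho$ to a relative accuracy of order $J^{-1/3}$. A scenario that crosses the threshold as $x_2$ moves soon receives a rebate close to $x_1$, which nearly offsets its penalty $\rho$. The remaining costs have integer slopes in $x_2$, and so they can be exactly flat at their minimum. On the flat piece, small differences between the rebates make the scenarios cross the threshold one after another. The same scenarios serve again for each value of $x_1$.

**Proposition 3.3** *There are a model with $X=[0,1]^2$ and constants $c_o>0$, $J_o$ with the following property. For all $J\ge J_o$ and $\rho_o\in[1/J,1/4]$ there is a finitely supported $\mu$ such that, in the sampled problem, the expected number of breakpoints of $v$ in $(\rho_o,2\rho_o)$ is at least*

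$$c_o\,J^{1/3}\rho_o^{-1/2}.$$

*In particular, $\mathbb E\,S(1/J)\ge c_oJ^{5/6}$ for a suitable $\mu$ depending on $J$.*

**Proof:** We use the model of Lemma 3.1 for $\mathcal L=\{0,\pm x_1,\pm x_2\}$. A small absolute constant $\theta$ and a large absolute constant $P_o$ are fixed in Step 4. Throughout, $J$ is sufficiently large, independently of $\rho_o$.

*Step 1 (The distribution).* Put

$$I:=\lfloor\theta J^{1/3}\rfloor,\qquad n:=\frac J{4I},\qquad r_i:=\rho_o\Big(1+\frac iI\Big),\quad i=0,\dots,I.$$

Let $P:=2\lfloor\rho_o^{-1/2}/4\rfloor$ if this number is at least $P_o$, and $P:=0$ otherwise. Then $P^2\le1/(4\rho_o)\le J/4$.

If $P>0$, divide the range $[0,1]$ of $x_2$ into $P$ equal *blocks*, and each block into $P$ *cells* of length $\gamma:=P^{-2}\ge4\rho_o$. Give the blocks alternating orientations $\omega=\pm1$. Number the cells of each block by $k=1,\dots,P$ in the direction $\omega$, and put

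$$\delta_k:=\frac{\rho_o}I\Big(\frac34-\frac k{2(P+1)}\Big).$$

The measure $\mu$ consists of the following scenarios. The last two kinds are omitted if $P=0$.

- For $l=1,\dots,I$, a *risk scenario* with costs $\rho_o\mathbf 1\{x_1<r_l\}$ and probability $n/J$.
- For $l=1,\dots,I$, a *cost scenario* with costs $-1+b_l\mathbf 1\{x_1>r_{l-1}\}$ and probability $n/J$. Here $b_l:=r_l+\rho_o+\rho_oP^2/(2In)\le\frac72\rho_o<1$.
- For $\omega=\pm1$ and $t\in\{\frac1P,\frac2P,\dots,1\}$, a *kink scenario* with costs $-1+(\omega(x_2-t))_+$ and probability $4/J$.
- For each cell, a *crossing scenario* with probability $1/J$. If the cell has orientation $\omega$, number $k$, and endpoints $t$ and $t+\omega\gamma$, the costs are
$$\omega(x_2-t)-(x_1+\delta_k)\mathbf 1\{\omega(x_2-t)\ge\gamma\}+\mathbf 1\{x_1>2\rho_o\}.\tag{4}$$

These probabilities sum to at most one. The rest goes to a scenario with costs $0$. All the cost functions have the form (3). Indeed, (4) differs by a constant from

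$$(1+\omega(x_2-t))_++(1-x_1)_++(x_1+\delta_k)_+\mathbf 1\{\gamma-\omega(x_2-t)>0\}+\mathbf 1\{x_1>2\rho_o\}.$$

Cost and kink scenarios never exceed the threshold $0$. For $x_1\le2\rho_o$ we have $x_1+\delta_k<\gamma$, so a crossing scenario exceeds it exactly when $\omega(x_2-t)>0$. Its contribution to $F:=J(Q_{\mathbb E}+\rho Q_{\mathbb P})$, per draw, is then

$$\omega(x_2-t)+\begin{cases}0,&\omega(x_2-t)\le0,\\ \rho,&0<\omega(x_2-t)<\gamma,\\ \rho-x_1-\delta_k,&\omega(x_2-t)\ge\gamma.\end{cases}\tag{5}$$

In the last case we call the draw *passed*. Let $Z(x_2)$ be the number of passed draws.

*Step 2 (Reduction to a grid).* Lowering $x_1>2\rho_o$ to $2\rho_o$ increases no scenario's costs. Neither does raising $x_1<2\rho_o$ to the smallest $r_i\ge x_1$. On a closed cell, all contributions are affine in $x_2$, except those of the cell's own crossing scenario. By (5), these lie above the linear interpolation of their endpoint values. Hence, for every $\rho$, some minimizer has $x_1\in\{r_0,\dots,r_I\}$ and $x_2\in\gamma\mathbb Z$. We call such minimizers *grid minimizers*. If $P=0$, then $x_2$ is irrelevant and $Z=0$.

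*Step 3 (The first variable).* Let $\Omega_o$ be the event that each crossing scenario is drawn at most $I$ times, and that $|Z(x_2)-P^2/2|\le J^{3/5}$ at all grid points. The first condition fails with probability at most $J/I!$. Since the orientations alternate, $|\mathbb EZ(x_2)-P^2/2|\le P\le\sqrt J$. Hoeffding's inequality and a union bound over at most $J$ grid points now give $\mathbb P(\Omega_o)\to1$ as $J\to\infty$, uniformly in $\rho_o$.

Let $n_l$ and $n_l'$ be the numbers of draws of the $l$-th risk and cost scenario. Call $i\in\{0,\dots,I-1\}$ *regular* if

$$|n_l-n|,\ |n'_l-n|\le\frac{n(1+|l-i|)}{100\,I}\qquad\text{for all }l.$$

By Chebyshev's inequality,

$$\mathbb P(i\text{ is not regular})\le\frac{2\cdot10^4I^2}n\sum_{l\in\mathbb Z}(1+|l|)^{-2}\le2\cdot10^5\,\theta^3.\tag{6}$$

Suppose that $\Omega_o$ holds, that $i$ is regular, and that $\rho$ lies in the interval $\Gamma_i:=r_i+\frac{\rho_o}I(\frac14,\frac34)$. For every grid value $x_2$,

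$$F(r_l,x_2)-F(r_{l-1},x_2)=b_ln_l'-(\rho_o+\rho)n_l-\frac{\rho_o}IZ(x_2).$$

By the choice of $b_l$, this differs from $n(r_l-\rho)$ by at most

$$\frac{\rho_on(1+|l-i|)}I\Big(\frac{6.5}{100}+\frac{J^{3/5}}n\Big)<\frac{\rho_on(1+|l-i|)}{8I}\le n|r_l-\rho|.$$

So the increment is negative for $l\le i$ and positive for $l>i$. Every grid minimizer therefore has $x_1=r_i$.

*Step 4 (The second variable).* Let $P>0$. On the grid, and up to terms independent of $x_2$,

$$F(r_i,x_2)=G(x_2)+\sum_{\text{passed draws}}(\rho-r_i-\delta_k).\tag{7}$$

Here $G$ is the sum of the terms $\omega(x_2-t)$ over crossing draws and $(\omega(x_2-t))_+$ over kink draws. Let $\Sigma$ be the sum of the orientations of the crossing draws. Let $K^\pm$ be the numbers of kink draws with $\omega=\pm1$, and $K:=K^++K^-$. The slope of $G$ on a block with left endpoint $u$ is the integer

$$\Sigma-K^-+\#\{\text{kink draws with }t\le u\}.\tag{8}$$

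Consider the event that $|\Sigma|\le2P$, that $3P\le K^\pm\le5P$, and that every block receives at least $P/2$ crossing draws. By the Chebyshev and Chernoff inequalities, it fails with probability at most $\frac14+\frac8P+Pe^{-P/8}$. Fix $P_o$ so that this is at most $\frac12$ for all $P\ge P_o$.

Condition on values of $K^\pm$ and of the block totals for which this event holds. The kink positions and the cell numbers of the crossing draws are then independent and uniform. We may write the kink positions as $\lceil PU\rceil/P$ with $U$ uniform on $(0,1)$. The index $k^*:=K^--\Sigma$ lies in $[P,K-P]$. By (8), $G$ is constant between the $k^*$-th and the $(k^*+1)$-st smallest kink position. Its slope is at most $-1$ to the left of this interval and at least $1$ to the right.

The spacing of the corresponding order statistics of the variables $U$ lies in $(1/P,2/P]$ with probability

$$(1-1/P)^K-(1-2/P)^K\ge e^{-20}/2.$$

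In that case the flat interval consists of one or two blocks. For fixed $k$, the $k$-th cell of a block receives a draw with probability at least $1-e^{-1/2}>\frac13$, independently across blocks. Let $\Omega_k$ be the event that $G$ is flat on at least one block, and that the $k$-th cell of every flat block receives a draw. We have shown that

$$\mathbb P(\Omega_k)\ge c_1:=e^{-20}/36.$$

Fix $\theta$ so that the bound in (6) is at most $c_1/4$. For each pair $(i,k)$, with probability at least $c_1/2$, the events $\Omega_o$ and $\Omega_k$ hold and $i$ is regular.

*Step 5 (Counting).* We claim that in this case $\rho_{ik}:=r_i+\delta_k$ is a breakpoint. Let $\rho\in\Gamma_i$. Moving $x_2$ by one cell towards the flat interval lowers $G$ by at least $\gamma$. It changes the sum in (7) by at most $I\cdot\rho_o/(2I)<\gamma$. Thus every grid minimizer has $x_1=r_i$ and $x_2$ in a flat block.

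Within a flat block, traversing cell $l$ in the direction of the orientation changes $F$ by $\rho-r_i-\delta_l$ times the number of draws in that cell. The $\delta_l$ are strictly decreasing, and cell $k$ contains a draw. So for $\rho$ slightly below $\rho_{ik}$, all minimizers among the grid points of the block lie after cell $k$. For $\rho$ slightly above $\rho_{ik}$, they all lie before it. No grid point is optimal on both sides of $\rho_{ik}$, which proves the claim.

The numbers $\rho_{ik}\in(\rho_o,2\rho_o)$ are distinct, and $P\ge\rho_o^{-1/2}/4$. The expected number of breakpoints is at least $c_1IP/2$, as required.

If $P=0$, then $\rho_o^{-1/2}\le2P_o+4$. On $\Omega_o$, Step 3 yields a breakpoint between the midpoints of $\Gamma_i$ and $\Gamma_{i'}$ for any two regular indices $i\neq i'$. The expected number of breakpoints is then at least $I/2-1$, which again suffices. □

## 4 Near Ties and the Upper Bound

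Consider at most $M$ affine functions $L_i(z)=L_i(0)+w_i^Tz$ on $\mathbb R^n$, where $M\ge3$ and $\|w_i\|\le R$ in the Euclidean norm. Fix $d\in\mathbb N$ and $\sigma>0$. Call a tuple $(i_0,\dots,i_d)$ *wide* if the vectors $w_{i_l}-w_{i_0}$, $l=1,\dots,d$, span a parallelepiped of $d$-dimensional volume at least $\sigma^d$. Put

$$Y(z):=\min_{(i_0,\dots,i_d)\text{ wide}}\ \frac1{d+1}\sum_{l=0}^dL_{i_l}(z)-\min_iL_i(z).$$

If there is no wide tuple, then $Y=+\infty$ and the next two lemmas are trivial. By $C_d$ we denote constants that depend only on $d$.

**Lemma 4.1** *If $g$ is a standard Gaussian vector in $\mathbb R^n$ and $\eta>0$, then*

$$\mathbb P(Y(g)\le\eta)\le C_d\big(\eta R\sqrt{\log M}/\sigma^2\big)^{d/2}.$$

The proof restricts the functions to a random sphere, as is done with circles in [11]. It then uses a packing argument familiar from the study of singular sets of convex functions [1].

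**Proof:** Let $\mathbf G$ be an $n\times(d+1)$ standard Gaussian matrix. On the ball $\mathcal U:=\{u\in\mathbb R^d:\|u\|\le\frac12\}$ define

$$\xi(u):=(\sqrt{1-\|u\|^2},u),\qquad\lambda_i(u):=L_i(\mathbf G\xi(u)),\qquad\lambda:=\min_i\lambda_i.$$

The gradients and Hessians of the $\lambda_i$ are bounded in norm by $H:=C_d\max_i\|\mathbf G^Tw_i\|$. Gaussian tail bounds give $\mathbb EH^{d/2}\le C_d(R\sqrt{\log M})^{d/2}$.

Put $\eta':=(d+1)\eta$. Call $u$ *bad* if there is a tuple with $\lambda_{i_l}(u)\le\lambda(u)+\eta'$ for all $l$, whose gradients $\nabla\lambda_{i_l}(u)$ span a simplex $\Delta(u)$ of volume at least $\sigma^d/d!$.

Fix $u$. The vector $\mathbf G\xi(u)$ is standard Gaussian. It is independent of $\mathbf G\,D\xi(u)$, because $\xi^TD\xi=0$. If $Y(\mathbf G\xi(u))\le\eta$, take the first wide tuple attaining the minimum. Each of its values is within $\eta'$ of $\lambda(u)$. Let $A$ be the matrix with rows $(w_{i_l}-w_{i_0})^T$. Conditionally on $\mathbf G\xi(u)$, the quantity $|\det(A\mathbf G\,D\xi)|$ is distributed as

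$$\det(AA^T)^{1/2}\,\det(D\xi^TD\xi)^{1/2}\,|\det\mathbf G'|,$$

where $\mathbf G'$ is a $d\times d$ standard Gaussian matrix. The first factor is at least $\sigma^d$ and the second is at least $1$. Thus $u$ is bad with conditional probability at least $\mathbb P(|\det\mathbf G'|\ge1)>0$. Integrating over $\mathcal U$, we obtain

$$\mathbb P(Y(g)\le\eta)\le C_d\,\mathbb E\operatorname{vol}\{u\in\mathcal U:u\text{ is bad}\}.\tag{9}$$

Now fix $\mathbf G$. Let $u,u'$ be bad, $p\in\Delta(u)$, and $p'\in\Delta(u')$. Taylor's formula and averaging over the tuple give

$$\lambda(u')\le\lambda(u)+\eta'+p^T(u'-u)+\tfrac H2\|u'-u\|^2.$$

Adding the symmetric inequality yields $(p-p')^T(u-u')\le2\eta'+H\|u-u'\|^2$. If $2Hu-p=2Hu'-p'$, it follows that $\|u-u'\|\le\varrho:=\sqrt{2\eta'/H}$.

Hence bad points at mutual distances greater than $\varrho$ have disjoint simplices $2Hu-\Delta(u)$. These simplices lie in the ball of radius $2H$, so there are at most $C_d(H/\sigma)^d$ such points. The bad set is therefore covered by that many balls of radius $\varrho$, and its volume is at most $C_d(\eta H/\sigma^2)^{d/2}$. Together with (9), this proves the lemma. □

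We pass to random signs by Lindeberg's method with a smoothed minimum, cf. [6, 7]. The probabilities of interest are far smaller than the usual additive error, so the comparison has to be multiplicative.

**Lemma 4.2** *Assume in addition that $\|w_i\|_\infty\le b$ for all $i$. If $\zeta$ is uniform on $\{\pm1\}^n$ and $\eta\ge0$, then*

$$\mathbb P(Y(\zeta)\le\eta)\le C_d\Big(\big(\eta+(bR^2)^{1/3}\big)R(\log M)^{3/2}/\sigma^2\Big)^{d/2}.$$

**Proof:** We may assume $b\le R$. Put $\beta:=1/(\eta+(bR^2)^{1/3})$ and $p:=1/\log M\le1$. Then $\beta b\le1$. Let $Z_0:=\sum_ie^{-\beta L_i}$, and let $Z_1$ be the analogous sum over the averages of the wide tuples. The function $\psi:=(Z_1/Z_0)^p$ satisfies

$$e^{-1}e^{-p\beta Y}\le\psi\le e^{d+1}e^{-p\beta Y}.\tag{10}$$

The normalized terms of $Z_0$ and of $Z_1$ define two probability distributions on gradient vectors $w$, all with $\|w\|\le R$ and $\|w\|_\infty\le b$. Let $m_j(z)$ be the sum of the two expectations of $|w_{(j)}|^3$, where $w_{(j)}$ is the $j$-th component. Then $\sum_jm_j\le2bR^2$.

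The $k$-th derivative of $\log Z_0$ or $\log Z_1$ in $z_j$ is $(-\beta)^k$ times the $k$-th cumulant of $w_{(j)}$. Hence $|\partial_j^k\log\psi|\le C\beta^km_j^{k/3}$ for $k=1,2,3$, and

$$|\partial_j^3\psi|\le C\beta^3\psi m_j.$$

Here and in the rest of this proof, $C$ denotes absolute constants. Since $\beta b\le1$, changing $z_j$ by $u$ changes $\psi m_j$ by a factor between $e^{-4|u|}$ and $e^{4|u|}$.

Let $z(t)$ have independent components, each standard Gaussian with probability $t$ and a random sign otherwise. Then $\frac d{dt}\mathbb E\psi(z(t))$ is the sum over $j$ of the expected change in $\psi$ when a sign in position $j$ is replaced by a Gaussian. Let $z^j(t)$ be $z(t)$ with its $j$-th component set to zero, and expand to third order about this point. The first two moments of the two laws agree, so

$$\Big|\frac d{dt}\mathbb E\psi(z(t))\Big|\le C\beta^3\sum_j\mathbb E(\psi m_j)(z^j(t))\le C\beta^3\sum_j\mathbb E(\psi m_j)(z(t))\le C\,\mathbb E\psi(z(t)).$$

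The middle step uses independence and $\mathbb Ee^{-4|z_j(t)|}\ge e^{-4}$. The last uses $\beta^3bR^2\le1$. It follows that $\mathbb E\psi(\zeta)\le C\,\mathbb E\psi(g)$. By (10) and $p\beta\eta\le1$,

$$\mathbb P(Y(\zeta)\le\eta)\le e^2\,\mathbb E\psi(\zeta)\le C_d\int_0^\infty e^{-u}\,\mathbb P\Big(Y(g)\le\frac u{p\beta}\Big)\,du.$$

Lemma 4.1 now gives the assertion. □

Lemma 4.2 is useful only if $\sigma$ is not much smaller than $R$. We remove this restriction by projecting out a bounded number of dominant directions.

**Proposition 4.3** *For $V,A\ge1$ and $\varepsilon\in(0,1)$ there are $D,n_o\in\mathbb N$ with the following property. Let $n\ge n_o$, and let at most $n^V$ affine functions $L_i$ with gradients $w_i\in[-1,1]^n$ be given. Let $\zeta$ be uniform on $\{\pm1\}^n$. Then, with probability at least $1-n^{-A}$, for every $\eta\ge0$ the set*

$$\{w_i:L_i(\zeta)\le\min_kL_k(\zeta)+\eta\}$$

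*lies within distance $n^\varepsilon(1+\eta)$ of an affine subspace of dimension at most $D$.*

**Proof:** Put $\Lambda:=\lceil10(V+A+3)/\varepsilon\rceil$ and $t_o:=\lceil24/\varepsilon\rceil$. Define $r_0:=0$, $r_{t+1}:=r_t+\Lambda(r_t+1)$, and $D:=r_{t_o}$.

Suppose that the conclusion fails for some $\zeta$ and $\eta$. Call the indices of the displayed set *active*. Choose an active $i_0$ and put $v_i:=w_i-w_{i_0}$. For $l=1,\dots,D$, choose an active $i_l$ that maximizes the distance $\tau_l$ of $v_{i_l}$ from the span of $v_{i_1},\dots,v_{i_{l-1}}$. Then

$$2\sqrt n\ge\tau_1\ge\dots\ge\tau_D>n^\varepsilon(1+\eta).$$

The product of the $t_o$ ratios $\tau_{r_t+1}/\tau_{r_{t+1}}$ is at most $n$. So there is an $r=r_t$ such that $\tau_{r+d}\ge n^{-\varepsilon/24}\tau_{r+1}$ for $d:=\Lambda(r+1)$. Let $R$ be the power of two in $[\tau_{r+1},2\tau_{r+1})$, and put $\sigma:=Rn^{-\varepsilon/24}/2$. Note that $n^\varepsilon\le R\le4\sqrt n$.

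For every index $i$ write

$$v_i=\sum_{l=1}^r\alpha_{il}v_{i_l}+\bar w_i,\qquad\bar w_i\perp v_{i_1},\dots,v_{i_r}.$$

If $i$ is active, the component of $v_i$ along the $l$-th Gram–Schmidt direction is at most $\tau_l$ in absolute value. This gives $|\alpha_{il}|\le1+\sum_{k>l}|\alpha_{ik}|$, and so $\sum_l|\alpha_{il}|\le2^D$. Hence all active indices belong to

$$\mathcal I:=\Big\{i:\sum_l|\alpha_{il}|\le2^D,\ \|\bar w_i\|\le R\Big\}.$$

For $i\in\mathcal I$ we have $\|\bar w_i\|_\infty\le b:=2+2^{D+1}$. With $k_l:=\lfloor v_{i_l}^T\zeta\rfloor$, define

$$\bar L_i(z):=L_i(0)+\sum_{l=1}^r\alpha_{il}k_l+\bar w_i^Tz,\qquad i\in\mathcal I.$$

Then $|L_i(\zeta)-w_{i_0}^T\zeta-\bar L_i(\zeta)|\le2^D$. The tuple $(i_0,i_{r+1},\dots,i_{r+d})$ is wide for this family, since its volume is $\tau_{r+1}\cdots\tau_{r+d}\ge\sigma^d$. The function $Y$ of the family therefore satisfies

$$Y(\zeta)\le\eta+2^{D+1}\le2^{D+1}Rn^{-\varepsilon}.\tag{11}$$

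For given $r$, the family is determined by $i_0,\dots,i_r$, by $k_1,\dots,k_r\in[-2n,2n]$, and by $R$. There are at most $n^{(V+2)(r+1)}$ choices of these data. For each fixed choice, Lemma 4.2 bounds the probability of (11) by

$$C\big((n^{-\varepsilon}+n^{-\varepsilon/3})\,n^{\varepsilon/12}(\log n)^{3/2}\big)^{d/2}\le n^{-\varepsilon d/10}\le n^{-(V+A+3)(r+1)}$$

for large $n$, where $C$ depends only on $V,A,\varepsilon$. Summing over all choices and over $r$ gives at most $t_on^{-A-1}\le n^{-A}$. □

We return to the stochastic program. For $J$ equally likely scenarios, write $N(x):=JQ_{\mathbb P}(x)$. Call $x\in X$ *$(\rho,\eta)$-optimal* if it minimizes $JQ_{\mathbb E}/\rho+N$ up to an additive error $\eta$.

**Lemma 4.4** *Fix a model, $\varepsilon\in(0,1)$ and $A\ge1$. There are constants $K_1,J_o$ and $\delta>0$ such that the following holds for all $J\ge J_o$, $\rho_o\in[1/J,1]$, and $h_1,\dots,h_{2J}\in\mathbb R^s$. Select $J$ of the $2J$ indices uniformly at random. With probability at least $1-J^{-A}$, for all $\rho\ge\rho_o$, $\eta\ge0$, and $X'\subseteq X$ of diameter at most $\delta\rho_o$, the values of $N$ at the $(\rho,\eta)$-optimal points of $X'$ lie in $K_1$ intervals of length $J^\varepsilon(\rho_o^{-1}+\eta)^2$.*

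**Proof:** Fix $x^o\in X$ and define $U_\rho(x)\in\mathbb R^{2J}$ by

$$U_\rho(x)_j:=\frac{f(x,h_j)-f(x^o,h_j)}\rho+a(x,h_j).$$

Then $\|U_\rho(x)\|_\infty\le b:=1+B/\rho_o$. Up to a constant, $JQ_{\mathbb E}/\rho+N$ is the sum of the selected components. Since $a$ is a nondecreasing function of $f$,

$$a(x,h_j)\ne a(x',h_j)\quad\Longrightarrow\quad|U_\rho(x)_j-U_\rho(x')_j|\ge1.\tag{12}$$

Intersect the $O(J^m)$ sign classes of all $2J$ scenarios with cubes of diameter $1/(2LJ^2)$, and pick a point of $X$ in each nonempty piece. This gives a net of $O(J^{3m})$ points. Also choose a grid of $O(J^2)$ values of $1/\rho$ in $(0,1/\rho_o]$, with mesh at most $1/(2BJ)$. By Lemma 2.1, rounding $x$ to the net and $1/\rho$ to the grid changes $U_\rho(x)$ by at most $1/J$ in each component. A $(\rho,\eta)$-optimal point is thus rounded to a point that is optimal on the net up to $\eta+2$.

Describe the selection by a sign vector $\zeta$, so that the sum of the selected components is $\frac12\sum_jU_j+\frac12\zeta^TU$. For each grid weight, apply Proposition 4.3 to the vectors $U/b$ of the net, with $\varepsilon/3$ and $A+4$ in place of $\varepsilon$ and $A$. Then condition on the event that exactly $J$ signs are positive, which has probability at least $1/(2J+1)$. We obtain the following with probability at least $1-J^{-A}$. For all $\rho\ge\rho_o$ and $\eta\ge0$, the vectors $U_\rho(x)$ of the $(\rho,\eta)$-optimal points lie within distance

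$$\sigma:=(2J)^{\varepsilon/3}(b+2\eta+4)+1$$

of a translate of a linear subspace $\mathcal V$ of dimension at most $D$.

Fix $\rho$ and $\eta$, and put $k:=\lceil768D^2\sigma^2\rceil$ and $\delta:=1/(8DL)$. Regard the $2J$ components as linear functionals on $\mathcal V$. Successively choose disjoint index sets $E_1,\dots,E_k$, possibly empty. Each $E_t$ is a basis of maximal volume for the span of the functionals not yet chosen. Let $E$ be their union, so that $|E|\le Dk$. By Cramer's rule,

$$|w_j|\le\sum_{j'\in E_t}|w_{j'}|\qquad\text{for all }w\in\mathcal V,\ j\notin E,\ t\le k.\tag{13}$$

The scenarios in $E$ have at most $DkN_o$ cuts. For each form $\ell_\kappa$, choose at most $3K_oDN_o$ points on the real line such that each complementary open interval contains at most $k/(3K_o)$ of its cut values, counted with multiplicity. Classify $x$ by the points or intervals in which the numbers $\ell_\kappa(x)$ lie. There are at most $K_1:=(6K_oDN_o+1)^{K_o}$ classes. Two points of the same class differ in sign at no more than $k/3$ of these cuts.

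Let $x,x'\in X'$ be $(\rho,\eta)$-optimal and in the same class. Write $U_\rho(x)-U_\rho(x')=w+e$ with $w\in\mathcal V$ and $\|e\|\le2\sigma$. At most $k/3$ indices have $|e_j|>1/(8D)$. Hence some $E_t$ contains neither such an index nor a scenario with a cut at which $x$ and $x'$ differ in sign. For $j\in E_t$, Lemma 2.1(ii) gives

$$|w_j|\le L\delta+\frac1{8D}=\frac1{4D}.$$

By (13), $|w_j|\le\frac14$ for all $j\notin E$. In view of (12), the indicators $a(x,h_j)$ and $a(x',h_j)$ can differ only if $j\in E$ or $|e_j|\ge\frac34$. Thus $|N(x)-N(x')|\le(D+1)k$. For large $J$ this is at most $J^\varepsilon(\rho_o^{-1}+\eta)^2$. □

**Proposition 4.5** *For every model, every $\varepsilon>0$ and every $A\ge1$ there is a constant $C$ such that, for all $\mu$, all $J$ and all $\rho_o\in(0,1]$, the sampled problem satisfies*

$$S(\rho_o)\le C\,J^{1/3+\varepsilon}\rho_o^{-m-2}$$

*with probability at least $1-J^{-A}$. A bound of the same form holds for $\mathbb E\,S(\rho_o)$.*

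**Proof:** Since $S(\rho_o)\le J+1$, we may assume that $\varepsilon<1$, that $J$ is large, and that $\rho_o\ge1/J$. For the same reason, the bound in expectation follows from the first assertion. Generate the sample by selecting half of $2J$ independent draws, and suppose that the conclusion of Lemma 4.4 holds.

For $\rho>BJ$, every solution of (1) minimizes $N$, so these weights contribute one point. Put $\vartheta:=J^{-1/3-\varepsilon}$. Cover $[\rho_o,BJ]$ by $O(\vartheta^{-1}\log J)$ disjoint windows of the form $[\rho,(1+\vartheta)\rho)$. Optimal values of $N$ do not increase with the weight, so their ranges over the windows have total length at most $J$. Also divide $X$ into $O(\rho_o^{-m})$ pieces of diameter at most $\delta\rho_o$.

A *group of width $\nu$* is a set of pairs $(\rho,x)$, with $x$ optimal for $\rho$, such that the weights lie in one window, the points lie in one piece, and the values $N(x)$ lie in an interval of length $\nu$. The optimal pairs with $\rho_o\le\rho\le BJ$ are covered by $O(\rho_o^{-m}J^{1/3+\varepsilon}\log J)$ groups of width $J^{2/3}$.

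Consider a group of width $\nu\le J^{2/3}$ and fix a member $(\rho',x')$. For any other member $(\rho,x)$, the optimality of $x$ gives

$$JQ_{\mathbb E}(x)+\rho'N(x)-JQ_{\mathbb E}(x')-\rho'N(x')\le(\rho'-\rho)(N(x)-N(x'))\le\rho'\vartheta\nu.$$

So $x$ is $(\rho',\vartheta\nu)$-optimal. By Lemma 4.4, the group splits into $K_1$ groups of width

$$J^\varepsilon(\rho_o^{-1}+\vartheta\nu)^2\le2J^\varepsilon\rho_o^{-2}+2J^{-\varepsilon}\nu.$$

As long as $\nu\ge\nu_*:=J^{2\varepsilon}\rho_o^{-2}$, this is at most $4J^{-\varepsilon}\nu\le J^{-\varepsilon/2}\nu$. After at most $\lceil2/\varepsilon\rceil$ rounds of splitting, all groups have width at most $\nu_*$, and their number has grown by a constant factor. Each group contains at most $\nu_*+1$ values of the integer $N$. Hence $S(\rho_o)=O(J^{1/3+4\varepsilon}\rho_o^{-m-2})$, and it remains to replace $\varepsilon$ by $\varepsilon/4$. □

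**Corollary 4.6** *For a sequence $\rho_J\in(0,1]$, the following are equivalent.*

*(i) For every model, the sampled problems satisfy $\sup_\mu\mathbb E\,S(\rho_J)\le J^{1/3+o(1)}$.*

*(ii) $\log(1/\rho_J)=o(\log J)$.*

*If (ii) holds and $\rho_J\le1/4$, the model of Proposition 3.3 has $\sup_\mu\mathbb E\,S(\rho_J)=J^{1/3+o(1)}$.*

**Proof:** Proposition 4.5 shows that (ii) implies (i). If (ii) fails, then $\rho_J\le J^{-\beta}$ for some $\beta\in(0,1]$ and infinitely many $J$. Since $S$ is nonincreasing, Proposition 3.3 gives $\sup_\mu\mathbb E\,S(\rho_J)\ge c_oJ^{1/3+\beta/2}$ for all large such $J$. The last assertion follows from the same two propositions. □

The next example shows that sampling alone can put almost all efficient points out of reach of the weights above a fixed positive bound.

**Example 4.7** Use Lemma 3.1 with $m=1$. With probability $\frac12$, let the costs be $(t-x)_+$ with $t$ uniform on $(0,1)$. Otherwise let them be $2x-2$. Under $\mu$ itself,

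$$Q_{\mathbb E}(x)=\tfrac14(1-x)^2+x-1,\qquad Q_{\mathbb P}(x)=\tfrac12(1-x).$$

Every $x\in[0,1]$ is the unique minimizer for the weight $\rho=1+x$, so the whole frontier is supported.

In the sampled problem, $Q_{\mathbb E}$ is strictly increasing with probability tending to one. Each sampled value of $t$ is then efficient, which gives about $J/2$ efficient points. By Proposition 4.5, for any fixed $\rho_o>0$ and with high probability, the weights $\rho\ge\rho_o$ reach only a fraction $O(J^{-2/3+\varepsilon})$ of them.

**Remark 4.8** The tracing procedure of [14] is a dichotomic search, cf. [2], over the fixed range $[0.001,1000]$. It solves at most a constant number of problems (1) per supported point, and at least one per breakpoint in the range. For a fixed model and sampled scenarios, it therefore stops after $O(J^{1/3+\varepsilon})$ exact solves with high probability. Proposition 3.3 shows that the exponent $1/3$ cannot be lowered.

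**Remark 4.9** The powers of $1/\rho_o$ in Propositions 3.3 and 4.5 do not match. We also do not know whether $5/6$ is the largest exponent possible for polynomially small weights. Our constants are far too large to predict the counts for instances of the size treated in [14].
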